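\documentclass[12pt]{amsart}

\usepackage{amsfonts,amssymb,mathtools}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GST}{\mathrm{GST}}

\begin{document}

\title[Symmetric games with more than two actions]{Influence and independence in symmetric $n$-player games with more than two actions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that $n$ players choose independently among $q$ actions (`causes'), and that the probability of each player's binary outcome (`effect') depends only on how many players chose the same action. For two equally likely actions, Steel and Taylor showed that every cause can influence every effect while the effects are pairwise independent, for all $n\geq 3$, and that the space of such games is connected for $n\geq 8$. We determine how far these results extend to $q\geq 3$. For every $n,q\geq 3$ we construct a game, with suitably chosen unequal action probabilities, in which influence holds and all $n$ effects are (unconditionally) \emph{mutually} independent. For equally likely actions we prove two lower bounds on the number of players, with matching upper bounds. Influence and pairwise independence can coexist if and only if $n>q$ or $n=q=3$, and the threshold for the space of such games to be connected is $n=q^3(2\ln q+2\ln\ln q+O(1))$.
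\end{abstract}

\keywords{Causality, mutual independence, quadratic form, Brouwer degree}

\maketitle

\section{Introduction}

Events with common causes are usually correlated, and the exceptions matter to anyone who wishes to infer causal structure from statistical data. Sober and Steel~\cite{SS} found an exception in which the causes play completely symmetric roles. Each of three players shows a fist or an open hand at random, and a player whose gesture is made by $k$ people in total drinks tequila with probability $1/k$. Every gesture can alter every player's chance of drinking (`influence'), but any two players drink independently (`independence').

Steel and Taylor~\cite{ST} extended this game to $n$ players, with an arbitrary probability $p_k$ in place of $1/k$. They studied the space $\GST_n$ of vectors $(p_1,\ldots,p_n)$ that give both influence and pairwise independence. They proved that it is non-empty for $n\geq 3$, disconnected for $n=3,4$ and connected for $n\geq 8$. They also suggested allowing the probabilities of the actions to vary.

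The rule of the game makes sense for any number $q$ of actions. For example, $n$ animals might each choose one of $q$ feeding sites, with an animal's chance of success depending on how many others join it. In this paper we ask how much independence is compatible with influence when $q\geq 3$, and how many players it requires.

Our first result is that the strongest form of independence among the effects can occur. For every $n\geq 3$, three actions with suitable probabilities allow the $n$ effects to be independent tosses of a fair coin, although every cause influences every effect (Theorem~\ref{thm:mutual}). An observer who sees only the outcomes of such a game has no evidence of any interaction between the players. The number three cannot be lowered in this statement, since two actions do not suffice for $n=3$ or $n=4$, however they are biased (Proposition~\ref{prop:binary}).

We then turn to equally likely actions. Here, as in~\cite{ST}, independent effects remain independent upon conditioning on any one cause, a property that we do not claim for the games of Theorem~\ref{thm:mutual}. We show that influence and pairwise independence require more players than actions, except when $n=q=3$, and that $q+1$ players are enough (Theorem~\ref{thm:exist}). Connectedness requires far more players. There is an absolute constant $C$ such that the space of solutions has exactly two components for
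$$q<n\leq q^3(2\ln q+2\ln\ln q-C),$$
a range that is non-empty for large $q$, and is connected for $n\geq q^3(2\ln q+2\ln\ln q+C)$ (Theorem~\ref{thm:connected}).

We know of no earlier work on these questions closer than~\cite{SS,ST}. The study of connectedness through the signature of a quadratic form comes from~\cite{ST}, and we compute that form using Hoeffding's decomposition~\cite{Ho}. Our construction rests on identities between shifted powers. It uses two classical devices: successive completion of powers with a Jacobian test, as in the theory of canonical forms (see~\cite{Re}), and the signs of Peano kernels, as in Birkhoff interpolation (see~\cite{GK} for the link between that subject and shifted powers). Brouwer degree then turns these identities into games.

\section{Formal Setup}\label{sec:setup}

A \emph{game} with $n$ players and $q$ actions consists of causes $C_1,\ldots,C_n$ with values in $\{1,\ldots,q\}$ and effects $E_1,\ldots,E_n$ with values in $\{0,1\}$, subject to two assumptions.

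\begin{itemize}
\item[{\bf (A1)}] The causes are independent, and $\PP(C_i=b)=r_b>0$ for every player $i$ and action $b$.
\item[{\bf (A2)}] Given all the causes, the effects are independent, and $E_i=1$ with probability $p_k$, where $k$ is the number of causes (including $C_i$) that are equal to $C_i$.
\end{itemize}

We write ${\bf p}=(p_1,\ldots,p_n)$ and ${\bf 1}=(1,\ldots,1)$. The GST model of~\cite{ST} is the case $q=2$, $r_1=r_2=1/2$.

\subsection{Characterizing influence}
Following~\cite{SS,ST}, a game has \emph{influence} if, for all $i$ and $j$, the causes other than $C_j$ can be fixed so that some change in $C_j$ changes the conditional probability of $E_i=1$.

\begin{prop}\label{prop:influence}
For $q\geq 3$, a game has influence if and only if ${\bf p}$ is not constant.
\end{prop}

\begin{proof}
A constant vector clearly fails influence. Otherwise, choose $k$ with $p_k\neq p_1$. Put $k-1$ of the causes other than $C_i$ in state $1$ and the rest in state $2$. Moving $C_i$ from state $1$ to state $3$ changes the probability for $E_i$ from $p_k$ to $p_1$. For $j\neq i$, choose $k$ with $p_k\neq p_{k+1}$. Put $k$ causes, including $C_i$ but not $C_j$, in state $1$ and the rest in state $2$. Moving $C_j$ to state $1$ changes the probability from $p_k$ to $p_{k+1}$.
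\end{proof}

\subsection{Characterizing mutual independence}
For ${\bf u}\in\RR^n$, let $\phi_0=1$ and $\phi_k=(1+u_kt)^k$, and define the polynomial
\begin{equation}\label{eq:F}
F(t)=\sum_{k_1+\cdots+k_q=n}\binom{n}{k_1,\ldots,k_q}r_1^{k_1}\cdots r_q^{k_q}\,(\phi_{k_1}\cdots\phi_{k_q}-1).
\end{equation}
The equation $F=0$ is homogeneous in the $r_b$. In solving it we may therefore use any positive \emph{weights} $r_b$ and normalize them afterwards.

\begin{prop}\label{prop:criterion}
Let ${\bf p}=\mu{\bf 1}+\lambda{\bf u}\in[0,1]^n$ with $\lambda\neq 0$. The effects are mutually independent with mean $\mu$ if and only if $F=0$. In that case, ${\bf p}$ is constant only if ${\bf u}={\bf 0}$.
\end{prop}

\begin{proof}
Conditioning on the causes gives $\EE\prod_i(1+t(E_i-\mu))=1+F(\lambda t)$. The effects are exchangeable, so the coefficient of $t^k$ on the left is $\binom nk\EE\prod_{i\in I}(E_i-\mu)$ for any set $I$ of size $k$. These expectations determine the joint law, and they vanish for all non-empty $I$ exactly when the effects are independent with mean $\mu$. A constant ${\bf p}$ with mean $\mu$ equals $\mu{\bf 1}$.
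\end{proof}

\section{Games with mutually independent effects}\label{sec:mutual}

\subsection{Small values of $n$}
When $n=2$, both effects have the same probability given the causes. Their covariance is the variance of this probability, so independence excludes influence. For the next two values of $n$, the binary model does not allow mutual independence.

\begin{prop}\label{prop:binary}
If $q=2$, $n\in\{3,4\}$ and the effects are mutually independent, then ${\bf p}$ is constant.
\end{prop}

\begin{proof}
Let ${\bf u}={\bf p}-(\EE E_1){\bf 1}$. With $s=1/t$, the equation $F=0$ reads
$$\sum_x\nu(x)(s+x)^n=B(s+u_1)(s+u_{n-1})^{n-1},$$
where $\nu=(A+A'+B)\delta_0-A\delta_{u_n}-A'\delta_{u_2}$ and $\delta_x$ is a unit mass at $x$. Here $A,B>0$, while $A'=0$ for $n=3$ and $A'>0$ for $n=4$. The root of multiplicity $n-1$ on the right gives $\sum_x\nu(x)(x-u_{n-1})^k=0$ for $2\leq k\leq n$. As $\nu$ has at most $n-1$ atoms, Vandermonde's determinant shows that it is concentrated at $u_{n-1}$. But $\nu(0)>0$, so $u_{n-1}=0$. It follows that $u_n=u_2=0$, and then that $u_1=0$.
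\end{proof}

A third action changes this. Let $n=q=3$ and $s=(r_1^3+r_2^3+r_3^3)^{1/3}$, and suppose that
$$24r_1r_2r_3=(1-s)^3 \quad\mbox{and}\quad s\geq \tfrac12 .$$
By the Intermediate Value Theorem there is a solution $(x,x,1-2x)$ with $0.4<x<0.5$. All three players agree with probability $s^3$, and exactly two agree with probability $\frac34(1-s)(1+s)^2$. For ${\bf p}=(0,\frac1{1+s},\frac1{2s})$ we obtain
$$\EE E_1=\frac{1-s^2}{2}+\frac{s^2}{2}=\frac12,\quad \EE E_1E_2=\frac{1-s}{4}+\frac s4=\frac14,\quad \EE E_1E_2E_3=\frac18 .$$
The rest of this section proves that such games exist for every $n\geq3$.

\begin{thm}\label{thm:mutual}
For every $n\geq 3$ and $q\geq 3$, there are positive action probabilities $r_1,\ldots,r_q$ and a vector ${\bf p}\in(0,1)^n$ for which the game has influence and $E_1,\ldots,E_n$ are mutually independent with mean $1/2$.
\end{thm}

\subsection{Reduction to a limiting identity}\label{sec:reduction}
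By Propositions~\ref{prop:influence} and~\ref{prop:criterion}, it suffices to find positive weights and ${\bf u}\neq{\bf 0}$ with $F=0$. We can then take ${\bf p}=\frac12{\bf 1}+\lambda{\bf u}$ for small $\lambda>0$.

Call a zero of a continuous map from an open subset of $\RR^d$ to $\RR^d$ \emph{stable} if it is isolated and has non-zero local Brouwer degree. Stability is preserved by smooth changes of coordinates, and we use the following standard facts (see~\cite[Chapter 1]{De}).
\begin{itemize}
\item[(D1)] Given a neighborhood of a stable zero, every continuous map that is uniformly close enough to the given one on that neighborhood has a zero in it.
\item[(D2)] A zero with non-singular Jacobian is stable. For $d=1$, an isolated zero at which the function changes sign is stable. In particular, a rational function that has no pole on an interval and takes both signs there has a stable zero in it.
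\item[(D3)] If $x_0$ is a stable zero of $f$ and $y_0$ is a stable zero of $h(x_0,\cdot)$, then $(x_0,y_0)$ is a stable zero of $(x,y)\mapsto(f(x),h(x,y))$.
\end{itemize}

We regard a polynomial without constant term as the vector of its coefficients of $t,\ldots,t^n$. We will let ${\bf u}$ and the weights depend on $n$ variables and a small parameter $\epsilon$. As $\epsilon\to0$, a positive multiple of $F$ will converge, locally uniformly in the variables, to a polynomial $F_0$. By (D1), it is then enough to find a stable zero of $F_0$ that gives positive weights.

Each $u_k$ will be bounded by a power of $1/\epsilon$. Further actions of weight $\exp(-1/\epsilon)$ therefore leave $F_0$ unchanged, so we may assume that $q=3$. We label the terms of~(\ref{eq:F}) by triples $(i,j,l)$. Our limits all come from one observation: if $u_k=x_k\epsilon^{-e_k/k}$ with $e_k>0$, then
\begin{equation}\label{eq:limit}
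\epsilon^{e_k}\phi_k\longrightarrow X_kt^k,\qquad\mbox{where } X_k:=x_k^k .
\end{equation}

\subsection{An odd number of players}
Let $n=2m+1\geq3$. Set $e_k=\min(k,n-k)$ for odd $k$ and $e_k=0$ for even $k$. Take
$$(r_1,r_2,r_3)=(1,\epsilon,\eta\epsilon^{m+1}),\qquad u_n=-2,\qquad u_k=x_k\epsilon^{-e_k/k}\quad(k<n).$$
The variables are $x_1,\ldots,x_{n-1}$ and $\eta>0$. The term $(i,j,l)$ is $O(\epsilon^\Delta)$, where
$$\Delta=j+(m+1)l-e_i-e_j-e_l .$$
If $l=0$, then $\Delta=j-\min(i,j)$, which is zero for $j<i$ and positive otherwise. If $l\geq1$, the bounds $e_i\leq m$, $e_j\leq j$ and $e_l\leq l$ give $\Delta\geq m(l-1)$. Here $\Delta=0$ for just one triple $(i_0,j_0,1)$, in which $i_0$ is the odd member of $\{m,m+1\}$ and $j_0=2m-i_0$. By~(\ref{eq:limit}), $F$ converges to
\begin{align*}
F_0={}&(1-2t)^n-1+\sum_{k<n,\ k\text{ odd}}\binom nkX_kt^k(1+x_{n-k}t)^{n-k}\\
&+\binom{n}{i_0,j_0,1}\eta X_{i_0}X_{j_0}X_1t^n .
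\end{align*}
Expanding $((1-t)+t)^n-((1-t)-t)^n$ gives
$$1-(1-2t)^n=2\sum_{k\text{ odd}}\binom nkt^k(1-t)^{n-k}.$$
Hence $F_0=0$ when $X_k=2$ for odd $k$, $x_k=-1$ for even $k$, and $\binom{n}{i_0,j_0,1}\eta=1/4$. At this point, the partial derivatives of $F_0$ with respect to
$$x_1,\ x_{n-1},\ x_3,\ x_{n-3},\ \ldots,\ x_{n-2},\ x_2,\ \eta$$
have lowest non-zero terms of degrees $1,2,\ldots,n$, respectively. The Jacobian is triangular and non-singular, so the zero is stable. This proves Theorem~\ref{thm:mutual} for odd $n$.

\subsection{An even number of players}\label{sec:even}
In the argument above, each pair $\{k,n-k\}$ controlled two consecutive coefficients. For even $n$ the pairs will leave a gap, which we close by tuning $u_1$. Let $n=2m\geq6$, let $g$ be the even member of $\{m,m+1\}$, and put
$$J=\{2,4,\ldots,g-2\}\cup\{g+1,g+3,\ldots,n-3\}.$$
The second set is empty when $n=6$. The set $J$ contains exactly one member of each pair $\{k,n-k\}$ with $2\leq k<m$. Consider
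$$G=xt+(1+at)(1-t)^{n-1}-1+\sum_{k\in J}c_kt^k(1+v_kt)^{n-k},$$
which depends on the $n-2$ variables $x$, $a$ and $c_k,v_k$ for $k\in J$.

\begin{lem}\label{lem:gap}
The coefficients of $t,\ldots,t^{n-2}$ in $G$ have a stable zero at which $a>m-1$, $c_k>0$ for even $k\in J$, and $c_k<0$ for odd $k\in J$. At this zero,
$$G=-ct^{n-1}(1+vt)\qquad\mbox{with } c<0 \mbox{ and } v\leq0 .$$
\end{lem}

\begin{proof}
By a \emph{kernel} we mean a piecewise polynomial function $K$ with compact support in $(-\infty,0]$ that is not almost everywhere zero. Write
$$\langle K\rangle_k=t^k\int(1+yt)^{n-k}K(y)\,dy .$$
Set $x=n-1-a$. Integration by parts gives
$$xt+(1+at)(1-t)^{n-1}-1=-\langle K_2\rangle_2,$$
where $K_2(y)=(n-1)(a+1-n(y+1))$ on $[-1,0]$ and $K_2=0$ elsewhere.

Suppose that $K_k$ has mass $c_k=\int K_k\neq0$, and put $v_k=c_k^{-1}\int yK_k$. The measure $K_k-c_k\delta_{v_k}$ has zero mass and zero first moment. It therefore equals $L''$ for a continuous, compactly supported, non-zero function $L$. With $K_{k+2}=(n-k)(n-k-1)L$, two integrations by parts give
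\begin{align}
\langle K_k\rangle_k&=c_kt^k(1+v_kt)^{n-k}+\langle K_{k+2}\rangle_{k+2},\label{eq:step}\\
c_{k+2}&=\binom{n-k}{2}\bigg(\int y^2K_k-\frac1{c_k}\Big(\int yK_k\Big)^2\bigg).\label{eq:mass}
\end{align}

We need two sign properties of this step. First, if $K_k$ is a kernel of constant sign, then $K_{k+2}$ is a kernel of the same sign. Indeed, for $K_k\geq0$ we have $v_k\leq0$, and $L$ is convex on each side of $v_k$ and vanishes far out, so $L\geq0$.

Second, call a kernel \emph{ordered} if, for some $\xi\leq0$, it is non-negative to the left of $\xi$ and non-positive to the right. An ordered kernel satisfies
\begin{equation}\label{eq:ordered}
\int(y-\xi)K(y)\,dy<0 .
\end{equation}
If $K_k$ is ordered and $c_k>0$, then $K_{k+2}$ is ordered. To see this, note that $v_k<\xi$ by~(\ref{eq:ordered}). The function $L$ is convex on $(-\infty,v_k]$, so it is non-negative there. It is concave on $[\xi,\infty)$, so it is non-positive there. It is convex on $[v_k,\xi]$, so the points of this interval at which $L\leq0$ form a subinterval ending at $\xi$.

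We now vary $a$. The moments of each $K_k$ are rational functions of $a$, continuous wherever the earlier masses are non-zero. For $a\geq n-1$ we have $K_2\geq0$, and so $c_2,c_4,\ldots,c_g>0$. We claim that there are numbers $m-1=a_2<a_4<\cdots<a_g$ such that
$$c_k(a_k)=0,\qquad c_k>0\mbox{ on }(a_k,\infty),\qquad K_k\mbox{ is ordered for }a\geq a_k .$$
This holds for $k=2$, since $c_2=(n-1)(a+1-m)$. Suppose that it holds up to some $k<g$. Then $K_{k+2}$ is ordered for $a>a_k$. At $a=a_k$, inequality~(\ref{eq:ordered}) gives $\int yK_k<0$. By~(\ref{eq:mass}), $c_{k+2}\to-\infty$ as $a$ decreases to $a_k$. We may thus take $a_{k+2}$ to be the largest zero of $c_{k+2}$, proving the claim.

The last step also shows that $c_g$ takes both signs on $(a_{g-2},\infty)$. Fix $a$ at a stable zero of $c_g$ in this interval. Since $K_g$ is ordered and has mass zero,
$$K_{g+1}(y):=(n-g)\int_y^\infty K_g$$
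is a non-positive kernel, and $\langle K_g\rangle_g=\langle K_{g+1}\rangle_{g+1}$. Continue to apply~(\ref{eq:step}) for the odd $k\in J$. All the kernels obtained are non-positive, and we finish with $G=-\langle K_{n-1}\rangle_{n-1}$. This gives the stated signs and the stated form of $G$.

It remains to check stability. The coefficients of $t,\ldots,t^{g-1}$ have a non-singular triangular Jacobian with respect to $x,c_2,v_2,\ldots,c_{g-2},v_{g-2}$. They can therefore replace these variables as local coordinates. Where they vanish, the coefficient of $t^g$ is $-c_g(a)$, which has a stable zero. The variables $c_k,v_k$ with $k$ odd do not occur in the first $g$ coefficients, and the coefficients of $t^{g+1},\ldots,t^{n-2}$ have a non-singular triangular Jacobian with respect to them. Now apply (D2) and (D3).
\end{proof}

We will obtain a limit of the form
\begin{equation}\label{eq:evenlimit}
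F_0=G+\sigma t^{n-1}(1+at)+\rho t^n,
\end{equation}
where $\sigma$ and $\rho$ involve two further variables. By Lemma~\ref{lem:gap} and (D3), it then suffices to find a stable solution, in those two variables, of
\begin{equation}\label{eq:top}
\sigma=c,\qquad \rho=|c|(a-v).
\end{equation}

Assume that $m\geq4$, and let $\kappa=n-2-g$. Thus $\kappa=m-2$ for even $m$ and $\kappa=m-3$ for odd $m$, and in both cases $\kappa\geq2$. Set $e_k=\min(k,n-k)-1$ for $k\in J$, $e_m=(m-1)/2$, and $e_k=0$ otherwise. Take the weights $(1,\epsilon,\eta\epsilon^\kappa)$, and
$$u_1=a,\quad u_{n-1}=-1,\quad u_n=\epsilon x,\quad u_k=x_k\epsilon^{-e_k/k}\quad(2\leq k\leq n-2).$$
In $F/(n\epsilon)$, the term $(n,0,0)$ tends to $xt$, and the term $(n-1,1,0)$ equals $(1+at)(1-t)^{n-1}-1$. Every other term is $O(\epsilon^\Delta)$, where
$$\Delta=j+\kappa l-1-e_i-e_j-e_l .$$
For $1\leq k<n$ we have $e_k+e_{n-k}=\min(k,n-k)-1$ and $e_k\leq\min(k-1,m-2)$. There are four cases.
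\begin{itemize}
\item[(a)] If $l=0$ and $j\geq2$, then $\Delta\geq0$, with equality exactly when $j\leq i$.
\item[(b)] If $j=0$ and $l\geq1$, then $\Delta\geq(\kappa-1)l>0$.
\item[(c)] If $j\geq1$ and $l=1$, then $\Delta=(j-1-e_j)+(\kappa-e_i)$, which is positive unless $e_i\geq\kappa$. This leaves $i=g+1$, where $\Delta=0$; $i=m-1$ with $m$ odd, where $\Delta=(m-3)/2>0$; and $i=m=5$, where $\Delta=0$.
\item[(d)] If $j\geq1$ and $l\geq2$, then $\Delta\geq(\kappa-1)l+1-(m-2)\geq2\kappa+1-m$. This is positive unless $m=5$, when $\Delta\geq0$ with equality only for $(4,4,2)$.
\end{itemize}
By~(\ref{eq:limit}), $F/(n\epsilon)$ has a limit of the form~(\ref{eq:evenlimit}), with $c_k=\frac1n\binom nkX_k$ and $v_k=x_{n-k}$ for $k\in J$. The values of $c_k$ in Lemma~\ref{lem:gap} are non-zero, and are positive for even $k$. They are therefore attained by real $x_k$, and the change from $x_k$ to $c_k$ is locally smooth and invertible. For $m\neq5$,
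$$\sigma=\frac1n\binom{n}{g+1,\kappa,1}\eta X_{g+1}X_\kappa,\qquad \rho=\frac1n\binom nmx_m^n .$$
Since $X_{g+1}<0<X_\kappa$, $c<0$ and $a-v>0$, the system~(\ref{eq:top}) has a solution with $\eta>0$, $x_m>0$ and non-singular Jacobian.

The remaining values $n=4,6,10$ require three short computations, which are given in the Appendix. These complete the proof of Theorem~\ref{thm:mutual}.

\section{The fully symmetric model: the quadratic form $\psi$}\label{sec:form}

From now on, $n,q\geq3$ and $r_b=1/q$ for all $b$. Relabeling the actions shows that the joint law of the effects given $C_i=b$ does not depend on $b$. It therefore equals the unconditional law, so two effects are independent exactly when any single cause screens them off. Let
$$\psi({\bf p})=\mathrm{Cov}(E_1,E_2).$$
This extends to a quadratic form on $\RR^n$ that is unchanged by adding multiples of ${\bf 1}$. By Proposition~\ref{prop:influence}, the space of games with influence and pairwise independence is
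$$\GST_{n,q}=\{{\bf p}\in[0,1]^n:\ \psi({\bf p})=0,\ {\bf p}\mbox{ is not constant}\}.$$

Put $Q=q-1$ and $M=n-2$, and define
$$w_j=\binom MjQ^{-2j},\qquad \theta_j=\frac{w_{j+1}-w_{j+2}+w_{j+3}-\cdots}{w_j}\quad(0\leq j\leq M).$$
Taylor's theorem for $(1-x)^M$ at $x=Q^{-2}$ gives $\theta_j\geq0$. Also $\theta_0=1-(1-Q^{-2})^M$, and $(1-\theta_j)w_j=\theta_{j-1}w_{j-1}$ for $j\geq1$. Hence
\begin{equation}\label{eq:theta}
0\leq\theta_j\leq1,\qquad\theta_j\leq\frac{w_{j+1}}{w_j},\qquad 1-\theta_j\leq\frac{w_{j-1}}{w_j}\quad(j\geq1\mbox{ in the last}).
\end{equation}

\begin{prop}\label{prop:form}
There are linear coordinates $B_0,\ldots,B_M$ on $\RR^n/\RR{\bf 1}$ such that, with $S_j=B_0+\cdots+B_{j-1}$ and $S_0=0$, the form $\Psi=Qq\psi$ satisfies
\begin{align}
\Psi&=\sum_{j=0}^Mw_j\big(Q^{j+1}B_j^2+(-1)^j(B_j+qS_j)^2\big)\label{eq:form1}\\
&=\sum_{j=0}^M\big(d_jB_j^2+2o_jB_jS_j\big),\label{eq:form2}
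\end{align}
where
$$d_j=w_j\big(Q^{j+1}+(-1)^j(1-q^2\theta_j)\big),\qquad o_j=(-1)^jw_jq(1-q\theta_j).$$
\end{prop}

\begin{proof}
Let $h_{ik}=Q$ if $C_i=C_k$ and $h_{ik}=-1$ otherwise. The probability of $E_i=1$ given the causes is a symmetric function of the two-valued variables $h_{ik}$, $k\neq i$. It therefore has a unique expansion $\sum_Ib_{|I|}\prod_{k\in I}h_{ik}$, over sets $I$ that do not contain $i$. The map ${\bf p}\mapsto(b_0,\ldots,b_{n-1})$ is a linear isomorphism, and $b_0=\EE E_i$. Subtracting $b_0{\bf 1}$, we may assume that $b_0=0$.

Given $C_1$ and $C_2$, the pairs $(h_{1k},h_{2k})$ for $k\geq3$ are independent with mean zero, and $h_{1k}h_{2k}$ has mean $h_{12}$. Thus
$$\psi=\sum_{j=0}^M\binom Mj\EE\big[(b_j+b_{j+1}h_{12})^2h_{12}^j\big].$$
Since $h_{12}=Q$ with probability $1/q$, this gives
$$q\psi=\sum_{j=0}^M\binom Mj\big(Q^j(b_j+Qb_{j+1})^2+(-1)^jQ(b_j-b_{j+1})^2\big).$$
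Setting $S_j=(-Q)^jb_j$ and $B_j=S_{j+1}-S_j$ yields~(\ref{eq:form1}). To obtain~(\ref{eq:form2}), expand the last square, substitute $S_j^2=\sum_{i<j}(B_i^2+2B_iS_i)$, and interchange the sums.
\end{proof}

By~(\ref{eq:theta}), we always have
\begin{equation}\label{eq:crude}
|o_j|\leq qQw_j,\qquad |d_j-Q^{j+1}w_j|\leq(q^2-1)w_j .
\end{equation}

\begin{lem}\label{lem:HS}
Suppose that $d_j>0$ for all $j\geq k$, and let
$$H_k=\bigg(2\sum_{k\leq i<j\leq M}\frac{o_j^2}{d_id_j}\bigg)^{1/2}.$$
If $B_i=0$ for all $i<k$, then $\Psi\geq(1-H_k)\sum_{j\geq k}d_jB_j^2$.
\end{lem}

\begin{proof}
In the coordinates $\sqrt{d_j}B_j$, the matrix of the restricted form is the identity plus a matrix of Frobenius norm $H_k$.
\end{proof}

\section{The Topology of $\GST_{n,q}$}\label{sec:topology}

Let $N$ be the set of non-zero vectors in $\RR^n/\RR{\bf 1}$ at which $\psi$ vanishes. We represent these by vectors ${\bf v}$ orthogonal to ${\bf 1}$. If ${\bf v}\in N$, then $\frac12{\bf 1}+\lambda{\bf v}\in\GST_{n,q}$ for all small $\lambda>0$. Conversely, each point of $\GST_{n,q}$ projects to some ${\bf v}\in N$, and is joined to $\frac12{\bf 1}+\lambda{\bf v}$ by a segment in $\GST_{n,q}$. A single small $\lambda$ serves for a whole path in $N$. Thus the path components of $\GST_{n,q}$ correspond to those of $N$.

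\subsection{Non-emptiness}

\begin{thm}\label{thm:exist}
For $n,q\geq3$, the space $\GST_{n,q}$ is non-empty if and only if $n>q$ or $n=q=3$. In all other cases, every game with equally likely actions that has influence has strictly positively correlated effects.
\end{thm}

\begin{proof}
The first diagonal entry in~(\ref{eq:form2}) is
\begin{equation}\label{eq:d0}
d_0=qQ\big((1+Q^{-1})(1-Q^{-2})^M-1\big).
\end{equation}
Suppose that $n>q$, so $M\geq Q$. Then $(1-Q^{-2})^{-M}>1+MQ^{-2}\geq1+Q^{-1}$, and so $d_0<0$. On the other hand, $\psi(0,\ldots,0,1)=q^{1-n}-q^{2-2n}>0$. Hence $\psi$ is indefinite and $N$ is non-empty.

If $n=q=3$, then $\Psi=\frac34(B_0-B_1)^2$, so $N$ is again non-empty. It consists of the non-zero multiples of the class of ${\bf p}=(1,0,\frac12)$.

In the remaining cases $Q\geq3$ and $M\leq Q-1$, and we show that $\Psi$ is positive definite. With $h=1/Q\leq1/3$,
$$\ln\big((1+h)(1-h^2)^{Q-1}\big)=\sum_{l\geq1}\bigg(\frac{h^{2l}}{2l}-\frac{l\,h^{2l+1}}{(l+1)(2l+1)}\bigg)\geq\frac{h^2}2-\frac{h^3}6\geq\frac{4h^2}9 .$$
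So~(\ref{eq:d0}) gives $d_0\geq\frac49\cdot\frac qQ$.

Next, $w_1\leq(Q-1)/Q^2<1/q$, and $w_{j+1}/w_j\leq(Q-2)/(2Q^2)\leq\min(\frac1{16},\frac1q)$ for $j\geq1$. By~(\ref{eq:theta}), $q\theta_j\leq1$ for all $j$. Treating odd and even $j$ separately, we find that for $j\geq1$,
$$|o_j|\leq qw_j,\qquad d_j\geq(1-Q^{-2})Q^{j+1}w_j\geq\tfrac89Q^{j+1}w_j .$$
Summing geometric series,
$$\sum_{j\geq1}\frac{o_j^2}{d_j}\leq\frac{q^2w_1}{Q^2-1}\cdot\frac{48}{47}\leq\frac{48}{47}\cdot\frac q{Q^2}\leq\frac{16}{47}\cdot\frac qQ,$$
and
$$H_1^2\leq2\Big(\frac98\Big)^2\frac{q^2}{Q^2(Q^2-1)}\cdot\frac1{16Q-1}\leq\frac9{752}<\frac1{81}.$$
Let $T=(\sum_{j\geq1}d_jB_j^2)^{1/2}$. Lemma~\ref{lem:HS} and the Cauchy--Schwarz inequality give
$$\Psi\geq\frac{4q}{9Q}B_0^2-2\sqrt{\frac{16q}{47Q}}\,|B_0|\,T+\frac89T^2 .$$
Since $\frac49\cdot\frac89>\frac{16}{47}$, the right side is positive unless $B_0=T=0$.
\end{proof}

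\subsection{Connectedness of $\GST_{n,q}$}
As in~\cite{ST}, the issue is whether $\psi$ has a second negative eigenvalue. If $n\geq4$ and $\Psi$ has $n-2$ positive eigenvalues and one negative eigenvalue, then $N\cong S^{n-3}\times S^0\times(0,\infty)$ has two components. Suppose instead that $\Psi$ has $k\geq2$ positive and $l\geq2$ negative eigenvalues. The part of $N$ outside the kernel of $\Psi$ is then the product of that kernel with $S^{k-1}\times S^{l-1}\times(0,\infty)$. Every other point of $N$ is joined to this part by a segment in $N$, so $N$ is path-connected.

\begin{thm}\label{thm:connected}
There is an absolute constant $C$ such that the following hold for all $n>q\geq3$.
\begin{itemize}
\item[(i)] If $n\leq q^3(2\ln q+2\ln\ln q-C)$, then $\GST_{n,q}$ has exactly two components.
\item[(ii)] If $n\geq q^3(2\ln q+2\ln\ln q+C)$, then $\GST_{n,q}$ is connected.
\end{itemize}
\end{thm}

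\begin{proof}
All implied constants in this proof are absolute. Put $z=M/Q^3$ and $\ell=2\ln q+2\ln\ln q$, so that $e^\ell=q^2\ln^2q$ and $2\ln q\leq\ell\leq4\ln q$. Since $(q/Q)^3\ell=\ell+O(1)$, we may replace the two hypotheses by $z\leq\ell-C$ and $z\geq\ell+C$, after changing $C$.

\smallskip
(i) For large $C$, the hypothesis forces $Q\geq3$. We know that $d_0<0$, so it suffices to show that $\Psi$ is positive definite on the hyperplane $S_2=0$. This hyperplane is spanned by the vector $U$ with $B$-coordinates $(1,-1,0,\ldots,0)$ and the subspace $B_0=B_1=0$. By~(\ref{eq:form1}), $\Psi(U)=q$, and by~(\ref{eq:form2}), $U$ is $\Psi$-orthogonal to that subspace. It is therefore enough to prove that $H_2<1$.

For $j\geq2$, inequality~(\ref{eq:crude}) gives $d_j\geq\frac49Q^{j+1}w_j$. For $i\geq2$ we have
$$\frac{w_{i+l}}{w_i}\leq\frac{(Qz)^l\,i!}{(i+l)!}\leq\frac{2(Qz)^l}{(l+2)!}.$$
Consequently,
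$$H_2^2\leq\frac{81}4q^2Q^2\sum_{i\geq2}Q^{-2i-2}\sum_{l\geq1}\frac{z^l}{(l+2)!}=O\bigg(\frac{\omega(z)}{q^2}\bigg),\quad\mbox{where }\omega(z)=\frac{e^z}{(2+z)^2}.$$
The function $\omega$ is increasing for $z\geq0$, and $\omega(\ell)\leq q^2$. Hence
$$\omega(z)\leq(1+C/2)^2e^{-C}\omega(z+C)\leq(1+C/2)^2e^{-C}q^2,$$
and $H_2<1$ when $C$ is large.

\smallskip
(ii) Here $M\geq CQ^3$. By~(\ref{eq:crude}),
\begin{equation}\label{eq:dj}
\tfrac12Q^{j+1}w_j\leq d_j\leq2Q^{j+1}w_j\qquad(j\geq4).
\end{equation}
Thus $U$ and the coordinate vector of $B_4$ span a positive definite plane. We construct vectors $V$ and $W$ that span a negative definite plane.

Define $V$ by $S_1=M/Q$, $S_2=1$ and $S_j=0$ for $j\geq3$. By~(\ref{eq:form1}),
$$\Psi(V)=q\big(S_1^2-2Qw_1S_1+(Q-1)w_1+Q^2w_2\big)=-\frac{qM(M+3-2Q)}{2Q^2}\leq-\frac{M^2}{4Q}.$$

Let $I$ be the set of integers $j$ with $6\leq j\leq M/(Q^3+1)$, and put $\Lambda=\sum_{j\in I}o_j^2/d_j$. Define $W$ by $B_2=1$, $B_j=-o_j/d_j$ for $j\in I$, and $B_j=0$ otherwise. By~(\ref{eq:crude}) and~(\ref{eq:dj}),
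$$\sum_{j\in I}|B_j|\leq\sum_{j\geq6}3Q^{1-j}<\tfrac14 .$$
So $W$ has $S_j\geq3/4$ for $j\geq3$, and~(\ref{eq:form2}) gives
$$\Psi(W)=d_2+\sum_{j\in I}\frac{o_j^2}{d_j}(1-2S_j)\leq d_2-\frac\Lambda2 .$$
The bilinear form of $\Psi$ takes the value $o_2-d_2$ on $(V,W)$. Both $d_2$ and $o_2$ are $O(Q^3w_2)=O(M^2/Q)$. It follows that the plane is negative definite once $\Lambda Q/M^2$ exceeds a certain absolute constant.

For $j\in I$, inequality~(\ref{eq:theta}) gives $1-\theta_j\leq jQ^2/(M-j+1)\leq1/Q$. Thus $q\theta_j-1\geq q/2-1\geq q/6$, and
$$\frac{o_j^2}{d_j}\geq\frac{Q^3}{72}\binom MjQ^{-3j}.$$
A binomial variable with parameters $M$ and $1/(Q^3+1)$ has variance at least $z/2\geq C/2$. By the Central Limit Theorem, it lies in $I$ with probability at least $1/3$ when $C$ is large. Therefore
$$\frac{\Lambda Q}{M^2}\geq\frac{(1+Q^{-3})^M}{216\,Q^2z^2}\geq\frac{e^{\beta z}}{216\,Q^2z^2},\qquad\mbox{where }\beta=1-Q^{-3}\geq\tfrac78 .$$
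The last expression is increasing for $z\geq3$. At $z=\ell+C$ it is at least
$$\frac{e^{-\ell/Q^3}e^{7C/8}}{216\,(4+C)^2}.$$
Since $\ell/Q^3$ is bounded, this tends to infinity with $C$, uniformly in $q$. Hence $\Psi$ has at least two eigenvalues of each sign, and $\GST_{n,q}$ is connected.
\end{proof}

\section{Concluding comments}

Proposition~\ref{prop:binary} shows that the third action in Theorem~\ref{thm:mutual} is needed for $n=3,4$. We do not know whether it is needed for every $n$, that is, whether (A1) and (A2) with $q=2$ ever allow influence together with mutually independent effects. We also do not know whether mutual independence and influence can coexist when the actions are equally likely. By Theorem~\ref{thm:exist}, for $q\geq 3$ this would require $n>q$, since the exceptional game $(1,0,\frac12)$ has $\EE E_1=\frac12$ and $\EE E_1E_2E_3=\frac29+\frac1{72}\neq\frac18$.

We have not estimated the constant in Theorem~\ref{thm:connected}, so part (i) gives information only for large $q$. It would be interesting to know whether, for each $q\geq3$, the space changes from disconnected to connected exactly once as $n$ grows.

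\section{Appendix}

We finish the proof of Theorem~\ref{thm:mutual} for $n=10$, $6$ and $4$, using the notation of Sections~\ref{sec:reduction} and~\ref{sec:even}.

\subsection*{The case $n=10$}
Cases (c) and (d) of Section~\ref{sec:even} contribute the terms $(7,2,1)$, $(5,4,1)$ and $(4,4,2)$. The limit is~(\ref{eq:evenlimit}) with
$$\sigma=\eta(36X_7X_2+126X_5X_4),\qquad\rho=\tfrac{126}5X_5^2+315\eta^2X_4^2X_2 .$$
At the zero in Lemma~\ref{lem:gap} we have $X_7<0<X_4$ and $X_2=2(a-4)>0$. For each $X_5<0$, the equation $\sigma=c$ is linear in $\eta$, and its solution satisfies $0<\eta<c/(126X_5X_4)$. After this substitution, $\rho$ is a rational function of $X_5$ without poles on $(-\infty,0)$, and
$$\tfrac{126}5X_5^2<\rho<\tfrac{126}5X_5^2+\frac{315c^2X_2}{126^2X_5^2}.$$
The left side is unbounded. The minimum of the right side is $|c|\sqrt{2X_2}=2|c|\sqrt{a-4}<|c|a$. Since $v\leq0$, the function $\rho-|c|(a-v)$ takes both signs. Using $\sigma$ as a coordinate in place of $\eta$, we obtain a stable solution of~(\ref{eq:top}) from (D2) and (D3).

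\subsection*{The case $n=6$}
Take the weights $(1,\alpha\epsilon,(1-\alpha)\epsilon)$ with $0<\alpha<\frac12$, and use $\gamma=\alpha(1-\alpha)\in(0,\frac14)$ as a variable. Let
$${\bf u}=(a,\ x_2\epsilon^{-1/2},\ x_3\epsilon^{-1/3},\ v_2,\ -1,\ \epsilon x).$$
Then $F/(6\epsilon)$ converges to~(\ref{eq:evenlimit}) with
$$c_2=\tfrac52(1-2\gamma)X_2,\qquad\sigma=10\gamma X_2X_3,\qquad\rho=\tfrac{10}3(1-3\gamma)X_3^2+15\gamma^2X_2^3 .$$
We use $c_2$ as a coordinate in place of $x_2$. The equations of Lemma~\ref{lem:gap} are $x=5-a$ and
$$c_2=5a-10,\qquad4c_2v_2=10-10a,\qquad6c_2v_2^2=10a-5 .$$
They give $a^2-4a+1=0$. Hence $a=2+\sqrt3$, $c_2=5\sqrt3$ and $v_2=-(3+\sqrt3)/6$, and so $c=1-5a-4c_2v_2^3=-2/3$.

Solve $\sigma=c$ for $X_3$. Then $\rho$ is a rational function of $\gamma$ without poles on $(0,\frac14)$, and it tends to infinity as $\gamma\to0$. At $\gamma=1/30$ we have $X_2=15\sqrt3/7\in(3.7,3.8)$, and
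$$\rho=\frac{12}{X_2^2}+\frac{X_2^3}{60}<2<|c|a .$$
As before,~(\ref{eq:top}) has a stable solution.

\subsection*{The case $n=4$}
Take the same weights as for $n=6$, and ${\bf u}=(1/\epsilon,x_2,x_3,x_4)$. Then $F$ converges to
$$F_0=(1+x_4t)^4-1+4t(1+x_3t)^3+12\gamma t^2(1+x_2t)^2 .$$
The coefficients of $t,t^2,t^3$ have a non-singular triangular Jacobian with respect to $x_4,x_3,x_2$. They vanish when
$$x_4=-1,\qquad x_3=-\tfrac12-\gamma,\qquad x_2=\frac{1-3x_3^2}{6\gamma}.$$
The coefficient of $t^4$ is then $1+4x_3^3+(1-3x_3^2)^2/(3\gamma)$. This tends to $+\infty$ as $\gamma\to0$ and to $-11/192$ as $\gamma\to1/4$. By (D2) and (D3), $F_0$ has a stable zero with $0<\gamma<1/4$. \qed

\end{document}
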